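# Sequential Retrieval in Dense Associative Memory: Instability of Retrieval Cycles and the Capacity for a Stable Limit Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the deterministic parallel dynamics of an $n$-body dense associative memory in which $N$ neurons store a cyclic sequence of $M$ random patterns, for fixed $n\ge3$. Mean-field theory predicts sequential retrieval up to a positive value of the loading rate $\alpha=(2n-3)!!\,M/N^{n-1}$, and the retrieval state has been identified with a stable limit cycle. We prove that stability of the cycle is lost at a much smaller load. Put $\gamma=\alpha\ln N$ and $D=N^{1-1/\gamma}$, and consider orbits whose overlap with the current pattern stays at least $3/4$. If $\alpha$ is bounded and $\gamma$ stays a fixed amount above one, then with high probability every such cycle, of any period, is repelling: at most times, every perturbation of $d\le DN^{-\epsilon}$ neurons grows in one step to at least $N^{-\epsilon}\sqrt{Dd}$ neurons. This includes single flips for $n\ge4$, while for $n=3$ we require $d\ge D^{2/5}$. If $\gamma$ stays a fixed amount below one, all these orbits merge exactly onto one cycle of period $M$. At bounded loading rate, the capacity for a cycle that absorbs single flips ($N^{2/5}$ flips for $n=3$) in bounded time is therefore $N^{n-1}/[(2n-3)!!\ln N]$ to leading order.

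## I. Introduction

The Hopfield network stores patterns as fixed points [1], and $n$-body interactions raise the number of patterns it can hold to order $N^{n-1}$ [2]. When each pattern is coupled to its successor, the network recalls a sequence instead [3,4]. Such couplings admit no energy function, so the attractors must be found from the dynamics.

Two kinds of capacity have been computed for the $n$-body sequence model. Write
$$M_*=\frac{N^{n-1}}{(2n-3)!!\,\ln N}.$$
Chaudhry *et al.* [5] obtained $M_*/2$ for an error-free single transition and $M_*/(2n)$ for an error-free sequence, and proved these values as lower bounds. Mishima, Sakata and Mimura [6] allowed errors. Extending the generating functional analysis of Ref. [4], they derived the recursion
$$m_{t+1}=\operatorname{erf}\big(m_t^{\,n-1}/\sqrt{2\alpha}\big)$$
for the overlap. They defined the capacity by the stability of the retrieval limit cycle and evaluated it from this recursion, obtaining $\alpha_c=0.252$ for $n=3$.

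The recursion describes one macroscopic variable over a time that is fixed as $N\to\infty$. A retrieval cycle, in contrast, is a closed orbit of at least $M$ microscopic states. Whether it is stable is a separate question.

There are reasons to doubt that it is. Annealed calculations show that damage spreads in random automata and threshold networks [7,9], and during retrieval in the extremely diluted Hopfield model [8]. Fully asymmetric networks appear to have exponentially long cycles [10]. Simulations of the pairwise sequence model with $N\le150$ found that the period exceeds $M$ well below the mean-field capacity [11]. These studies concern typical trajectories or small systems. They cannot exclude a stable cycle at large $N$, since such a cycle could be a rare orbit that the dynamics eventually finds.

In this paper we locate the transition for every fixed $n\ge3$, at zero temperature and bounded $\alpha$, for orbits of overlap at least $3/4$. Above $M_*$, we prove an expansion estimate that holds simultaneously for *all* these orbits and *all* perturbations in a range of sizes. The range starts at one neuron for $n\ge4$ and at a power of $N$ for $n=3$. The estimate applies at every fixed $\alpha>0$, and so throughout the retrieval phase of Ref. [6]. Below $M_*$, we prove that exactly one retrieval cycle exists and absorbs every cue of overlap at least $3/4$. Between $M_*/2$ and $M_*$, this cycle has polynomially many errors per pattern.

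A heuristic in the style of Ref. [7] explains the threshold. With $\gamma=M/M_*$, about $N^{1-1/(2\gamma)}w$ neurons have a local field within $w$ of zero. Flipping $d$ neurons moves the fields by about $\sqrt{d/N}$. Hence $d$ is mapped to about $\sqrt{Dd}$, where $D=N^{1-1/\gamma}$.

The difficulty is that a cycle is selected by the same patterns that generate its fields. We show that a slight modification of the patterns exposes a Gaussian external field at every site and time of a polynomially long window. This supplies enough randomness for a union bound over all orbits. The modification is a form of sprinkling, as used in percolation. We combine it with Gaussian conditioning along an iteration, as in Ref. [14], and with uniform estimates near a pattern, in the tradition of Refs. [12,13].

Section II defines the model. Section III states three propositions on the local fields, which are proved in Appendices A–C. Section IV derives the theorems from them, and Section V discusses their scope.

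## II. Model

### A. Update rule

Fix $p=n-1\ge2$. The patterns $\xi^1,\dots,\xi^M$, with $M\ge3$, are independent and uniform on $\{-1,1\}^N$. Their indices are read modulo $M$. For $x\in\mathbb R^N$ put
$$m^\mu(x)=\frac1N\sum_j\xi_j^\mu x_j,\qquad m_i^\mu(x)=\frac1N\sum_{j\ne i}\xi_j^\mu x_j .$$
The local field and the parallel update are
$$h_i(x)=\sum_{\mu=1}^M\xi_i^{\mu+1}m_i^\mu(x)^p,\qquad F(x)_i=\operatorname{sgn}h_i(x), \tag{1}$$
with $\operatorname{sgn}0=1$. This is the model of Ref. [6], up to a positive factor in the field. We write
$$\ell=\ln N,\qquad \alpha=\frac{(2p-1)!!\,M}{N^p},\qquad \gamma=\alpha\ell,\qquad D=N^{1-1/\gamma}.$$
Our $\alpha$ is the $\alpha_n'$ of Ref. [6]. Throughout, $\alpha\le\bar\alpha$ for an arbitrary fixed constant $\bar\alpha$.

### B. Retrieval orbits and stability

Let $d(x,y)$ be the Hamming distance, and let $\mathcal B_s(R)$ be the ball of radius $R$ around $\xi^s$. The ball $\mathcal B_s(N/8)$ consists of the states with $m^s\ge3/4$.

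**Definition 1.** A *retrieval orbit* is a sequence $z_{t+1}=F(z_t)$, indexed by an interval of integers, with $z_t\in\mathcal B_t(N/8)$ for all $t$. A periodic retrieval orbit is a *retrieval cycle*.

**Definition 2.** Let $R_0=1$ for $n\ge4$ and $R_0=\lceil N^{2/5}\rceil$ for $n=3$. A retrieval cycle is *$K$-stable* if $F^K(y)=z_{t+K}$ whenever $d(y,z_t)\le R_0$.

## III. Analysis

Constants $C,c>0$ may depend on $n$, $\bar\alpha$ and other fixed parameters. We write $X\lesssim Y$ for $X\le\ell^CY$. An event holds *with high probability* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/N$.

By passing to subsequences, it suffices to consider two cases. Put $\omega=1/\ln\ell$ and $a=\min\{1,1/(2\gamma)\}$.

- In the *sparse case*, $\gamma$ is bounded. We set $r=N^{1-a+\omega^2}$ and $w_0=\omega$.
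- In the *dense case*, $\gamma\to\infty$. We set $r=N/8$ and $w_0=\gamma^{1/4}$.

In both cases $r=\sqrt{ND}\,N^{o(1)}$ when $\gamma\ge1$.

### A. States near a pattern

**Proposition 1.** *The following statements hold w.o.p. for all $s$.*

*(a) There is $\alpha_0(n)>0$ such that $F(\mathcal B_s(N/8))\subset\mathcal B_{s+1}(N/8)$ if $\alpha\le\alpha_0$.*

*(b) In the sparse case, $F(\mathcal B_s(r))\subset\mathcal B_{s+1}(r)$. Orbits enter these balls within $C\ln\ell$ steps from $\mathcal B_s(N/8)$, and within $C$ steps from $\mathcal B_s(N^{3/4})$. If $\alpha<\ell^{-2}$, the same holds with radius zero. If $\gamma\ge\frac12+\kappa$ for a fixed $\kappa>0$, then $d(F(x),\xi^{s+1})=N^{1-a+o(1)}$ for all $x\in\mathcal B_s(r)$.*

*(c) Each $x\in\mathcal B_s(r)$ has at most $8r$ sites with $|h_i(x)|\le\omega^3$.*

*Let $x\in\mathcal B_s(r)$, let $1\le d=d(x,y)\le2r$, and put $\Delta_i=h_i(y)-h_i(x)$.*

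*(d) For every $u\ge\ell^2$, at most $\ell^3(d+r^2/N)/u^2$ sites have $|\Delta_i|\ge u\sqrt{d/N}$.*

*(e) If $\gamma\ge1$ and $d\le r$, at least $r$ sites have both $|h_i(x)|\le w_0$ and $|\Delta_i|\ge\ell^{-2}\sqrt{d/N}$.*

### B. Extraction of a Gaussian external field

For the rest of this section, assume $\alpha\ge\ell^{-2}$. Let $q=\min\{p,3\}$, and consider the *window* of patterns $\xi^1,\dots,\xi^k$, where $k\le N^{q/5}$. By cyclic symmetry, the same results apply to every other window. With sufficiently large constants $C_1$ and $C_2$, define
$$\theta=\ell^{C_1}\sqrt k\,N^{-q/2},\qquad \eta=\ell^{C_2}\big(\sqrt\theta+\theta\sqrt N\big).$$
Thus
$$\eta\lesssim\sqrt{k/N}\quad(p=2),\qquad \eta\lesssim N^{-3/5}\quad(p\ge3). \tag{2}$$
Let $P(x)=(m^s(x)^p)_{s\le k}\in\mathbb R^k$.

**Proposition 2.** *The patterns $\xi$ can be coupled with patterns $\tilde\xi$, which agree with $\xi$ on the window, and with vectors $c_1,\dots,c_N\in\mathbb R^k$. Let $\tilde h$ be the field (1) built from $\tilde\xi$, and put*
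$$G_i(x)=\tilde h_i(x)-c_i\cdot P(x).$$
*There is an event $\mathcal G$ with the following properties.*

*(i) Restricted to $\mathcal G$, the law of $(\tilde\xi,c)$ is at most $2Q$, where $Q$ is a measure of mass at most one. Under $Q$, given $\tilde\xi$, the $c_i$ are independent Gaussian vectors with covariance at least $(\alpha/C)I$.*

*(ii) W.o.p., $\xi$ has the following property. Fix any states $x_s,y_s\in\mathcal B_s(2r)$, $s\le k$, which may depend on $\xi$. With conditional probability at least $1/2$, the event $\mathcal G$ occurs and, for all $(i,s)$ outside a set $X$ of size at most $kr\eta$,*
$$|G_i(x_s)-h_i(x_s)|\le\eta, \tag{3}$$
$$\big|\tilde h_i(y_s)-\tilde h_i(x_s)-h_i(y_s)+h_i(x_s)\big|\le2\eta+C\ell\,d(x_s,y_s)/N. \tag{4}$$

Near $\xi^s$, the $s$-th coordinate of $c_i$ therefore acts as a random external field on neuron $i$, although the dynamics is deterministic.

### C. Marginal neurons along arbitrary orbits

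A *chain* is a sequence $x_1,\dots,x_k$ with $x_1=\xi^1$ and $x_s\in\mathcal B_s(r)$. Its *defect* and its numbers of marginal neurons are
$$J=\sum_{s<k}d(x_{s+1},F(x_s)),\qquad n_s(w)=\#\{i:|h_i(x_s)|\le w\}.$$
Let $\chi_s$ be the larger of $1$ and the reciprocal of the distance from $P(x_s)$ to the span of $P(x_1),\dots,P(x_{s-1})$.

**Proposition 3.** *Fix a small $\zeta>0$ and a constant $L$. With probability $1-O(N^{-p-1})$, every chain has the following properties.*

*(a) $\sum_s\chi_s\le Ck$.*

*(b) There is a constant $C_\zeta$, independent of $k$, such that for all $w\in[\eta,\omega^3]$,*
$$\sum_sn_s(w)\le N^{2\zeta}krw+C_\zeta(1+J). \tag{5}$$

*(c) Suppose $\gamma\ge1$. Let $y_s$ be any states, at distances $d_s$ from $x_s$, such that for each $s$ either $d_s=0$, or $\chi_s\le L$ and $N^{1+\zeta}\eta^2\le d_s\le\min\{r,N^{1-\zeta}\}$. Then*
$$N^{-\zeta}r\sum_s\sqrt{\frac{d_s}N}\le\sum_sd(F(x_s),F(y_s))+N^{3\zeta}kr\eta+C\ell\Big(1+J+\sum_sd_s\Big). \tag{6}$$

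Since $M=O(N^p)$, Proposition 3 holds in all windows at once with high probability.

## IV. Main Results

### A. Merging of orbits

**Theorem 1.** *Fix $n\ge3$, $\kappa,\epsilon>0$ and $\bar\gamma<\infty$. There is a constant $K$ such that the following holds with high probability.*

*(i) Suppose $\gamma\le1-\kappa$. There is a retrieval cycle $(z_t)$ of period $M$ with*
$$F^t(x)=z_{s+t}\qquad\text{for all }s,\ x\in\mathcal B_s(N/8),\ t\ge K\ln\ln N.$$
*For $x\in\mathcal B_s(N^{3/4})$, it suffices that $t\ge K$. If also $\gamma\ge\frac12+\kappa$, then $d(z_s,\xi^s)=N^{1-1/(2\gamma)+o(1)}$ for every $s$.*

*(ii) Suppose $1\le\gamma\le\bar\gamma$. Then $d(F^t(x),F^t(y))\le DN^\epsilon$ for all $s$, all $x,y\in\mathcal B_s(N/8)$ and all $t\ge K\ln\ln N$. For $x,y\in\mathcal B_s(r)$, it suffices that $t\ge K$.*

*Proof.* If $\alpha<\ell^{-2}$, the claim is contained in Proposition 1(b). Otherwise, take $\zeta$ small and $k$ a large constant, so that $\eta\lesssim N^{-1/2}$. The states $x_s=F^{s-1}(\xi^1)$ form a chain with $J=0$. For an arbitrary $y\in\mathcal B_1(r)$, put $y_s=F^{s-1}(y)$ and $d_s=d(x_s,y_s)\le2r$.

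If $F(x_s)$ and $F(y_s)$ differ at site $i$, then $|h_i(x_s)|\le|h_i(y_s)-h_i(x_s)|$. Put $D_*=r^2/N$. When $d_s\ge1$, Proposition 1(d) with $u=N^\zeta$ gives
$$d_{s+1}\le n_s\big(N^\zeta\sqrt{d_s/N}\big)+N^{-\zeta}(d_s+D_*). \tag{7}$$
For small $\zeta$ the width in (7) lies in $[\eta,\omega^3]$, so (5) yields
$$d_{s+1}\le N^{4\zeta}\sqrt{D_*d_s}+N^{-\zeta}(d_s+D_*)+C_\zeta. \tag{8}$$

In case (ii), $D_*=DN^{o(1)}\ge1$, and (8) implies $d_{s+1}\le4N^{-\zeta}\max\{d_s,N^{10\zeta}D_*\}$. After a bounded number of steps, $d_s\le N^{10\zeta}D_*$. This holds in every window. Proposition 1(b) and the triangle inequality prove (ii).

In case (i), we may take $\zeta$ so small that $D_*\le N^{-10\zeta}$. Then $d_{s+1}\le3N^{-\zeta}d_s+C_\zeta$, so $d_s\le2C_\zeta$ for $s>2/\zeta+1$. Apply (5) with $w=N^\zeta\sqrt{2C_\zeta/N}$. Its first term tends to zero, so $\sum_sn_s(w)\le C_\zeta+1$. Choose $k>2/\zeta+C_\zeta+4$. Then some $s>2/\zeta+1$ has $n_s(w)=0$, and (7) forces $d_{s+1}=0$.

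Thus $F^k$ is constant on each $\mathcal B_s(r)$. Call its value $z_{s+k}$. Invariance of the balls gives $F(z_t)=z_{t+1}$. The balls are disjoint, so the period is $M$. The remaining assertions follow from Proposition 1(b). ∎

### B. Every retrieval cycle is repelling

**Theorem 2.** *Fix $n\ge3$ and $\kappa,\epsilon>0$. Suppose $\gamma\ge1+\kappa$ and $\alpha\le\bar\alpha$. Put $d_0=1$ for $n\ge4$ and $d_0=D^{2/5}$ for $n=3$. With high probability, every finite retrieval orbit of length at least $N$ has the following property at all but a fraction $\epsilon$ of its times $t$. For every state $y$ with*
$$d_0\le d:=d(y,z_t)\le DN^{-\epsilon},$$
*one has*
$$N^{-\epsilon}\sqrt{Dd}\ \le\ d(F(y),F(z_t))\ \le\ N^\epsilon D^{2/3}d^{1/3}. \tag{9}$$
*In particular, this holds for every retrieval cycle, whatever its period.*

*Proof.* Take $k=\lfloor D^{1/3}\rfloor$ for $p=2$ and $k=\lfloor D^{3/5}\rfloor$ for $p\ge3$. Since $D$ is at least a positive power of $N$, (2) gives a constant $c_0>0$ with
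$$N\eta^2\le N^{-c_0}d_0,\qquad k\sqrt{Dd_0}\ge N^{c_0}D. \tag{10}$$
Choose $\zeta$ much smaller than $c_0$ and $\epsilon$.

*Reduction to a chain.* Discard the first $C\ln\ell$ times of the orbit, after which $z_t\in\mathcal B_t(r)$. Cut the rest into blocks of length $k$, and discard the last incomplete block. Only a fraction $o(1)$ of the times is lost.

Label the times of one block $1,\dots,k$. Define $x_s=F^{s-1}(\xi^1)$ for $s\le K$ and $x_s=z_s$ for $s>K$. In the sparse case, take $K$ from Theorem 1(ii) with $\epsilon=\zeta$. In the dense case, take $K=1$, and recall that $D=N^{1-o(1)}$. Either way, we obtain a chain with
$$J\le DN^\zeta. \tag{11}$$

*Lower bound.* Suppose the lower bound in (9) fails at more than $\epsilon k/4$ times $s>K$. By Proposition 3(a), at least $\epsilon k/8$ of these times have $\chi_s\le L$, for a constant $L=L(\epsilon)$. At each such time choose a violating state $y_s$. At all other times put $y_s=x_s$. Let
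$$\Sigma=\sum_s\sqrt{Dd_s}\ \ge\ \frac\epsilon8\,k\sqrt{Dd_0}.$$
By (10), Proposition 3(c) applies. The left side of (6) is at least $N^{-2\zeta}\Sigma$. For the terms on the right, the choice of $y_s$ and (10)–(11) give
$$\sum_sd(F(x_s),F(y_s))\le N^{-\epsilon}\Sigma,\qquad \sum_sd_s\le N^{-\epsilon/2}\Sigma,$$
$$kr\eta\le N^{-c_0/2+o(1)}\Sigma,\qquad 1+J\le N^{\zeta-c_0+o(1)}\Sigma.$$
This contradicts (6) for small $\zeta$.

*Upper bound.* For $w\ge\sqrt{d_0/N}$, the defect term in (5) is negligible, by (10)–(11). Apply Markov's inequality over $s$ at each dyadic value of $w$. At all but $o(k)$ times,
$$n_s(w)\le N^{3\zeta}rw\qquad\text{for all }w\in[\sqrt{d_0/N},\,\omega^3/2].$$
At such a time $s>K$, take $u=N^\zeta(D/d)^{1/6}$ and $w=u\sqrt{d/N}$. Then $w\le N^{\zeta-\epsilon/3}$, so $w$ lies in the allowed range. Proposition 1(d) gives
$$d(F(y),F(z_s))\le N^{3\zeta}rw+\frac{\ell^3(d+r^2/N)}{u^2}\le N^{5\zeta}D^{2/3}d^{1/3}.$$
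Summing the exceptional times over the blocks completes the proof. ∎

### C. Storage capacity

**Corollary.** *Fix $n\ge3$ and $\kappa>0$, and suppose $\alpha\le\bar\alpha$.*

*(i) If $M\le(1-\kappa)M_*$, there is a constant $K$ such that, with high probability, the network has exactly one retrieval cycle, and this cycle is $K$-stable.*

*(ii) If $M\ge(1+\kappa)M_*$, then for every fixed $K$, with high probability no retrieval cycle is $K$-stable. More precisely, fix $j\ge1$ and $\epsilon>0$. With high probability, on every retrieval cycle and at all but a fraction $\epsilon$ of its times, every $y$ at distance $\lceil d_0\rceil$ from $z_t$ satisfies*
$$d(F^j(y),z_{t+j})\ge N^{-\epsilon}D^{1-2^{-j}}. \tag{12}$$

*Proof.* Part (i) follows from Theorem 1(i), because the cycle lies in the balls $\mathcal B_s(r)$ and $r+R_0\le N^{3/4}$.

For (ii), apply Theorem 2 with a much smaller parameter $\epsilon'$. All but a fraction $j\epsilon'$ of the times begin a run of $j$ times at which (9) holds. Start such a run at distance $d=\lceil d_0\rceil$. By induction, the upper bound in (9) keeps the distance after $i\le j$ steps below
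$$N^{3\epsilon'/2}D\,(d/D)^{3^{-i}}\le DN^{-2\epsilon'}.$$
The lower bound keeps it above $d_0$. Hence (9) applies at every step, and iterating its lower bound gives (12). For $j=K$ and small $\epsilon$, (12) rules out $K$-stability. ∎

Retrieval cycles do exist in the unstable phase. For $\alpha\le\alpha_0$, Proposition 1(a) shows that every cue of overlap at least $3/4$ follows the sequence forever. Since the state space is finite, it ends on a retrieval cycle.

When $\gamma>1$ is fixed, (12) and Theorem 1(ii) give matching exponents. Large perturbations contract to at most $N^{1-1/\gamma+o(1)}$ neurons. Perturbations of size $\lceil d_0\rceil$ grow, at most times, to a size whose exponent is arbitrarily close to $1-1/\gamma$.

## V. Discussion and Conclusion

We have shown that the stable limit cycle of the dense sequence memory, in the sense of Definition 2, disappears at $M_*$. This is twice the error-free single-transition capacity of Ref. [5], and it is smaller than the mean-field capacity by a factor of order $\ln N$. The result is compatible with the overlap recursion of Ref. [6], because perturbations can grow without changing the overlap. Above $M_*$, and at least up to the loading rate $\alpha_0$, the network recalls the sequence indefinitely. What attracts the cues is a family of balls around the patterns, and every cycle inside this family is repelling.

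The results have four limitations.

1. For $n=3$, perturbations smaller than $D^{2/5}$ lie below the resolution (2) and are not covered. The pairwise model is not treated.
2. We do not prove that retrieval cycles exist for $\alpha_0<\alpha<\alpha_c$. In that range, Theorem 2 applies to whatever cycles or long retrieval orbits exist.
3. A perturbed orbit might rejoin its cycle long after the damage has spread. We do not exclude this, and we do not estimate the periods above $M_*$.
4. The critical window $\gamma=1+o(1)$ is not resolved.

## Appendix A: Proof of Proposition 1

### 1. Three basic estimates

**Lemma A1.** *Condition on some patterns and reveal the others one at a time. Let $Z_i=\sum_\nu\xi_i^\nu f_i^\nu$, summed over the revealed patterns, where $f_i^\nu$ is known before $\xi^\nu$ is revealed. Call $i$ large if $|Z_i|\ge u$ and $\sum_\nu(f_i^\nu)^2\le V$. Then*
$$\mathbb P(\text{at least }L\text{ sites are large})\le\big(2eNL^{-1}e^{-u^2/2V}\big)^L. \tag{A1}$$
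*Given at most $e^E$ such arrays, with $E\ge\ell^2$ and $u^2\ge\ell^2V$, w.o.p. each has fewer than $8EV/u^2$ large sites.*

*Proof.* For a set $I$ of $L$ sites and signs $e_i$, the variable
$$\exp\sum_{i\in I}\Big[\lambda e_iZ_i-\frac{\lambda^2}2\sum_\nu(f_i^\nu)^2\Big]$$
has mean at most one. Take $\lambda=u/V$ and sum over $I$ and the signs. For the last assertion, take $L=\lceil8EV/u^2\rceil$, so that (A1) is at most $e^{-2E}$. ∎

Revealing the patterns in cyclic order makes the lemma applicable to the field (1) with one term removed. Conditioning on $\xi^{s+1}$ removes the term $\mu=s$. Conditioning on $\xi^s$ removes the term $\mu=s-1$, and permits a union bound over a ball around $\xi^s$.

**Lemma A2.** *The following hold w.o.p.*

*(a) Fix $\tau\in(0,1]$. For every nonzero $v\in\{0,\pm1\}^N$, the numbers $Y_\mu=\sqrt N\,m^\mu(v)/|v|$ satisfy*
$$\sum_\mu Y_\mu^{2p}\,\mathbf 1\{|Y_\mu|\le\tau\}\le C(\alpha+\tau^{2p-2}),$$
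*with $C=C(p)$. In particular, $\|(m_i^\mu(v))_\mu\|_{2p}\le C|v|/\sqrt N$.*

*(b) Let $\ell\le R\le N$, $x\in\mathcal B_s(R)$ and $\tau\ge\ell/\sqrt N$. At most $CR\ell/(N\tau^2)$ indices $\mu\ne s$ have $|m^\mu(x)|\ge\tau$. Also, $|m^\mu(\xi^s)|\le\ell/\sqrt N$ for $\mu\ne s$.*

*(c) For every set $S$ of at most $N^{3/5}$ indices and every state $x$, $\sum_{\mu\in S}m^\mu(x)^2\le1+o(1)$.*

*Proof.* (a) Put $T_\mu=NY_\mu^{2p}\mathbf 1\{|Y_\mu|\le\tau\}/(4\tau^{2p-2})$, so that $T_\mu\le NY_\mu^2/4$. Since $\sqrt NY_\mu$ is subgaussian with parameter one,
$$\mathbb Ee^{T_\mu}\le1+\mathbb E[T_\mu e^{T_\mu}]\le1+CN^{1-p}\tau^{2-2p}.$$
Thus $\sum_\mu T_\mu\le CMN^{1-p}\tau^{2-2p}+2N$ except with probability $e^{-2N}$. Sum over the $3^N$ vectors. The last assertion follows by taking $\tau=1$, since $|Y_\mu|\le1$.

(b) Given $\xi^s$ and $x$, the probability of $L$ such indices is at most $(2Me^{-N\tau^2/2})^L\le e^{-LN\tau^2/4}$. The ball has at most $e^{CR\ell}$ points. The last assertion is Hoeffding's inequality.

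(c) An $N\times k$ matrix of independent signs has norm at most $\sqrt N+C(\sqrt k+u)$, except with probability $2e^{-u^2}$ [15, Theorem 4.6.1]. Take $u=N^{2/5}$ and sum over $S$. ∎

By (a) and Hölder's inequality, whenever $d(x,y)=d$,
$$\sum_\mu\big(m_i^\mu(y)^p-m_i^\mu(x)^p\big)^2\le Cd/N. \tag{A2}$$

**Lemma A3.** *For each $s$, there are independent Brownian motions $W_i$, independent of $\xi^s$ and $\xi^{s+1}$, such that w.o.p., for all $i$ and all $M'\le M-2$,*
$$\sum_{\mu=s+1}^{s+M'}\xi_i^{\mu+1}m_i^\mu(\xi^s)^p=W_i(\alpha M'/M)+O(N^{-1/3}).$$
*Consequently, $h_i(\xi^s)=\xi_i^{s+1}+W_i(\alpha)+O(N^{-1/3})$.*

*Proof.* Use the Skorokhod embedding in each row. At step $\mu$, run $W_i$ until it has moved by $|m_i^\mu(\xi^s)|^p$, and read $\xi_i^{\mu+1}$ from the direction of the move. If this distance is zero, use an independent coin.

The elapsed time is $\sum_\mu\tau_{i\mu}m_i^\mu(\xi^s)^{2p}$. Here the $\tau_{i\mu}$ are independent exit times from $[-1,1]$, independent of the patterns, with mean one and exponential tails. The summands are independent, with mean $(2p-1)!!\,N^{-p}(1+O(1/N))$. After truncation, Bernstein's inequality puts the elapsed time within $\ell^C/N$ of $\alpha M'/M$. The Brownian modulus of continuity gives the first claim. The terms $\mu=s$ and $\mu=s-1$ of the field sum to $\xi_i^{s+1}+O(\ell^p/N)$. ∎

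### 2. Parts (a)–(c)

Let $\alpha\le1$. There is a constant $\delta_0\le2^{-8}$ such that, w.o.p., for $1/N\le\delta\le\delta_0$ and $x\in\mathcal B_s(\delta N)$,
$$\#\{i:|h_i(x)-h_i(\xi^s)|\ge\delta^{1/8}\}<\delta^{3/2}N. \tag{A3}$$
Indeed, the term $\mu=s-1$ changes by at most $2p\delta$. For the rest, use (A1) with $V=C\delta$, $u=\delta^{1/8}/2$ and $L=\lceil\delta^{3/2}N\rceil$. The resulting probability $\exp(-c\delta^{3/4}N)$ outweighs the size $\exp(\delta N\ln(e/\delta))$ of the ball.

For part (a), let $m^s(x)\ge3/4$ and fix a small $\tau$. By Lemma A2(a), boundedly many indices $\mu\ne s$ have $|m^\mu(x)|>\tau$. By Lemma A2(c), their total contribution to any field is at most $(7/16)^{p/2}+o(1)$. The signal is at least $(3/4)^p-o(1)$, which is larger by a constant.

The remaining terms $\mu\ne s$ have squared coefficients summing to at most $V=C(\alpha+\tau^{2p-2})$. For small $\tau$ and $\alpha$, (A1) with $L=\lceil\delta_0N\rceil$ survives a union bound over all $2^N$ states. Hence $F(x)\in\mathcal B_{s+1}(\delta_0N)$.

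Now consider the sparse case, and let $e(b)$ count the sites with $\xi_i^{s+1}h_i(\xi^s)\le b$. Lemma A3 and binomial concentration give, w.o.p.,
$$e(1/2)\le N^{1-a/5},\qquad e(2\omega^3)\le r/4.$$
If $\alpha<\ell^{-2}$, then $e(1/2)=0$. By (A3), relative radius $\delta$ is mapped to at most $\delta^{3/2}+e(b)/N$ whenever $b\ge\delta^{1/8}$.

Using $b=1/2$, we reach $\delta\le2N^{-a/5}$ in $O(\ln\ell)$ steps. From any radius $\delta\le N^{-c}$ we may use $b=2\omega^3$. We then reach $r/N$ in boundedly many steps and stay there. If $e(1/2)=0$, the radius reaches zero in the same way.

If $\gamma\ge\frac12+\kappa$, Lemma A3 also gives $e(-\omega)\ge N^{1-a-o(1)}$. For $x\in\mathcal B_s(r)$, all but $N^{1-3a/2+o(1)}$ of these sites are errors of $F(x)$, by (A3). This proves (b).

Part (c) follows from (A3) and the bound on $e(2\omega^3)$. In the dense case it is trivial.

### 3. Part (d)

The term $\mu=s-1$ contributes at most $2pd/N$ to $\Delta_i$, so we remove it. Put $v=y-x$, and write $\Delta_i$ as $h_i(\xi^s+v)-h_i(\xi^s)$ plus a remainder.

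The first part ranges over at most $(2N)^d$ arrays. As in (A2), its squared coefficients sum to at most $Cd/N$.

The remainder ranges over at most $e^{Cr\ell}$ arrays. Its coefficients are mixed second differences of the function $m\mapsto m^p$, with increments $m_i^\mu(v)$ and $m_i^\mu(x-\xi^s)$. By Lemma A2(a) and Hölder's inequality, their squares sum to at most $C(d/N)(r/N)$.

Apply Lemma A1 to both parts, for all $d$ and dyadic $u$. The two counts are at most $Cd\ell^2/u^2$ and $C\ell r^2/(Nu^2)$, which proves (d).

### 4. Part (e)

Let $M'=M-\lceil M/\ell\rceil$. We first define a set $I$ of sites that depends only on $\xi^s,\dots,\xi^{s+M'+1}$.

In the sparse case, let $I$ consist of the sites where $\xi_i^{s+1}$ plus the partial sum in Lemma A3 has modulus at most $\omega/2$. That lemma gives $|I|\ge N^{1-a+a\omega/3}\ge r\ell^2$ w.o.p. It also shows that the remaining terms of $h_i(\xi^s)$ sum to $o(\omega)$. By (A3), for every $x\in\mathcal B_s(r)$, all but $r$ sites of $I$ have $|h_i(x)|\le w_0$.

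In the dense case, let $I$ contain all sites. Apply (A1) with $V=C$ and $u=w_0-1\to\infty$. For every $x$, all but $N/100$ sites have $|h_i(x)|\le w_0$.

Condition on the patterns that define $I$, and fix $x,y$. Pair up the sites of $I$ where $x_i=y_i$. There are at least $0.43|I|$ pairs. Among the later patterns, choose at least $cM/\ell$ indices $\nu$ with disjoint triples $\{\nu-1,\nu,\nu+1\}$.

Now condition on everything except the order of the two values $\xi_i^\nu x_i$ and $\xi_{i'}^\nu x_{i'}$, for each chosen $\nu$ and each pair $\{i,i'\}$. This fixes all the overlaps $m^\mu(x)$ and $m^\mu(y)$. The variables $\Delta_i$, for the first members $i$ of the pairs, are then independent. Each is an affine function of its free signs $\xi_i^\nu$. The coefficient of a free sign is
$$m_i^{\nu-1}(y)^p-m_i^{\nu-1}(x)^p+\xi_i^{\nu+1}g_i^\nu, \tag{A4}$$
where $g_i^\nu$ depends only on the conditioned data of pattern $\nu$.

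Write $m_i^{\nu-1}(x)=U+U'$ and $m_i^{\nu-1}(y)=U-U'$, where $U'$ comes from the $d$ flipped sites. Then
$$|(U+U')^p-(U-U')^p|\ge2p\,|U|^{p-1}|U'|.$$
Before the last conditioning, $U$ and $U'$ are independent sums of signs, and $\xi_i^{\nu+1}$ is an independent sign. So with probability at least $c$, independently over $\nu$, the sign $\xi_i^\nu$ is free and (A4) has modulus at least $cN^{-p/2}\sqrt{d/N}$. Each first member therefore has at least $cM/\ell$ such signs, except with probability $e^{-cM/\ell}$. This is negligible even after summing over all $x,y$.

The Erdős–Littlewood–Offord theorem [16] says that a sum of $j$ independent signs, with coefficients of modulus at least $g$, lies in a given interval of length $w$ with probability at most $C(1+w/g)/\sqrt j$. Since $\alpha\ge1/\ell$, it gives
$$\mathbb P\big(|\Delta_i|<\ell^{-2}\sqrt{d/N}\big)\le C/\ell.$$
The probability that this happens for $|I|/10$ first members is at most $2^{|I|}(C/\ell)^{|I|/10}$. There are at most $4^{|I|}$ choices of $(x,y)$. Hence, w.o.p., at least $0.33|I|$ sites of $I$ have $|\Delta_i|\ge\ell^{-2}\sqrt{d/N}$ for every $(x,y)$. Removing those with $|h_i(x)|>w_0$ leaves at least $r$. ∎

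## Appendix B: Proof of Proposition 2

### 1. Construction

Let $A$ be the set of even $\mu$ with $k<\mu\le M-2$. Only the patterns $\xi^{\mu+1}$, $\mu\in A$, will be changed. Let $H_p$ be the monic Hermite polynomial for the standard Gaussian law. Draw $c_i\sim\mathcal N(0,\alpha I)$ independently of each other and of $\xi$, and put
$$\beta_\mu=\big(H_p(\sqrt N\,m^\mu(\xi^s))\big)_{s\le k},\qquad b_{i\mu}=\frac{N^{p/2}}{p!\,|A|}\,c_i\cdot\beta_\mu .$$
W.o.p., the entries of $\beta_\mu$ are $\lesssim1$, and
$$|b_{i\mu}|\le b_*:=\ell^{C_1}\sqrt k\,N^{-p/2}\le\theta. \tag{B1}$$
Replace any $b_{i\mu}$ that violates (B1) by zero.

Given $(\xi,c)$, let the signs $\tilde\xi_i^{\mu+1}$, $\mu\in A$, be independent with means
$$(1-\theta)\xi_i^{\mu+1}+\tanh b_{i\mu}.$$
Each differs from $\xi_i^{\mu+1}$ with probability at most $\theta$.

Two estimates hold w.o.p., the second for all states $x$, all $i$ and all $s\le k$:
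$$\frac1{|A|}\sum_{\mu\in A}\beta_\mu\beta_\mu^{\mathsf T}\preceq CI, \tag{B2}$$
$$\Big|\frac{N^{p/2}}{p!\,|A|}\sum_{\mu\in A}\beta_{\mu s}\,m_i^\mu(x)^p-m^s(x)^p\Big|\lesssim N^{(1-q)/2}. \tag{B3}$$

To prove them, condition on the window, so that the summands are independent. Fixed joint moments of the normalized overlaps differ from their Gaussian values by $O(1/N)$. For centered jointly Gaussian $g,g'$ with $\mathbb Eg^2=1$, we have $\mathbb E[H_p(g)g'^p]=p!\,(\mathbb Egg')^p$. Hence the mean of the normalized sum in (B3) is $m^s(x)^p+O(1/N)$.

Truncate both normalized overlaps at $2\ell$. Hoeffding's inequality bounds the deviation by $\ell^C\sqrt{N/M}$, simultaneously for all $x$. By Lemma A2(b) and a dyadic decomposition,
$$\sum_{\mu:\ |m^\mu(x)|\ge\ell/\sqrt N}m^\mu(x)^2\lesssim1. \tag{B4}$$
The discarded terms therefore contribute $\lesssim N^{-p/2}$. This proves (B3).

The same calculation, without the union bound over $x$, shows that the matrix in (B2) differs from $p!\,I$ by entries $\lesssim1/N$. Since $k\le N^{3/5}$, (B2) follows.

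Let $\mathcal G$ be the event that (B2) holds and that (B1) holds before any replacement.

### 2. Part (i)

Given $c$ and the unchanged patterns, the new signs are independent with means $\tanh b_{i\mu}$. Their density with respect to the uniform law is
$$\prod_{i,\mu}\frac{\exp(b_{i\mu}\tilde\xi_i^{\mu+1})}{\cosh b_{i\mu}}.$$
We have $\ln\cosh b\ge b^2/2-b^4/12$ and $NMb_*^4\lesssim k^2N^{1-p}\le N^{-1/5}$. On $\mathcal G$, the density is therefore at most twice
$$\prod_{i,\mu}\exp\big(b_{i\mu}\tilde\xi_i^{\mu+1}-b_{i\mu}^2/2\big). \tag{B5}$$

Define $Q$ by the density (B5), with no replacement of the $b_{i\mu}$, relative to the product of the uniform law and the law of $c$. Restrict it to (B2). Its mass is at most one, because $\cosh b\le e^{b^2/2}$.

Given $\tilde\xi$, the expression (B5) factorizes over $i$ and is the exponential of a quadratic function of $c_i$. By (B2), $\sum_\mu b_{i\mu}^2\le C|c_i|^2/\alpha$. The conditional precision matrix of $c_i$ is thus at most $(C/\alpha)I$, which proves (i).

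### 3. Part (ii)

Fix one of the chosen states $x$. It depends on $\xi$ but not on the new randomness. Put $\bar m_\mu=|m^\mu(x)|+\ell/\sqrt N$. Lemma A2(a) gives
$$\sum_\mu\bar m_\mu^{2p}\lesssim1,\qquad \sum_\mu\bar m_\mu^p\lesssim N^{p/2}.$$
A changed pattern enters the field once as an output and once as an input. Accordingly, $\tilde h_i(x)-h_i(x)=U_i+U_i'$, where
$$U_i=\sum_{\mu\in A}(\tilde\xi_i^{\mu+1}-\xi_i^{\mu+1})\,m_i^\mu(x)^p,$$
$$U_i'=\sum_{\mu\in A}\xi_i^{\mu+2}\Lambda_\mu,\qquad \Lambda_\mu=\tilde m_i^{\mu+1}(x)^p-m_i^{\mu+1}(x)^p .$$
Write $\mathbb E'$ for expectation given $(\xi,c)$. The bounds below hold with overwhelming conditional probability, for $\xi$ in an event of overwhelming probability.

*Mean of $U_i$.* We have
$$\mathbb E'U_i=\sum_{\mu\in A}\tanh(b_{i\mu})\,m_i^\mu(x)^p-\theta\sum_{\mu\in A}\xi_i^{\mu+1}m_i^\mu(x)^p .$$
By Lemma A1, the last sum is $O(\sqrt N)$ for all $x$ and $i$. Replacing $\tanh b$ by $b$ costs $\lesssim b_*^3N^{p/2}\lesssim\theta$.

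By (B3), $\sum_\mu b_{i\mu}m_i^\mu(x)^p=c_i\cdot(P(x)+v)$. Here $v$ is independent of $c_i$, and $|v|\lesssim\theta\sqrt N$. Therefore
$$|\mathbb E'U_i-c_i\cdot P(x)|\lesssim\theta\sqrt N. \tag{B6}$$

*Fluctuation of $U_i$.* Call $\mu\in A$ heavy if $|m^\mu(x)|\ge\theta^{1/(2p)}$. The other terms of $U_i$ are independent, of size $O(\sqrt\theta)$, and have total variance $O(\theta)$. By Bernstein's inequality, they fluctuate by $\lesssim\sqrt\theta$.

By Lemma A2(b), the number of heavy indices is $\lesssim r/(N\sqrt\theta)$. Put $(i,s)$ in $X$ if $\xi_i^{\mu+1}$ was changed for some $\mu$ that is heavy for $x_s$ or $y_s$. The conditional mean of $|X|$ is $\lesssim kr\sqrt\theta$. For large $C_2$, Markov's inequality gives $|X|\le kr\eta$ with conditional probability at least $3/4$.

Outside $X$, the heavy terms contribute nothing to $U_i$. By (B4), they contribute $\lesssim\theta$ to its mean. Thus $|U_i-\mathbb E'U_i|\lesssim\sqrt\theta$ outside $X$.

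*The term $U_i'$.* Put $\Gamma=\tilde m_i^{\mu+1}(x)-m_i^{\mu+1}(x)$, and abbreviate $\bar m=\bar m_{\mu+1}$. Then
$$\mathbb E'\Gamma=-\theta\,m_i^{\mu+1}(x)+\frac1N\sum_{j\ne i}x_j\tanh b_{j\mu}.$$
Given $\xi$, the last summands are independent, symmetric and bounded by $\theta$. Hoeffding's inequality gives $|\mathbb E'\Gamma|\lesssim\theta\bar m$. The conditional variance of $\Gamma$ is $O(\theta/N)$, so $\mathbb E'\Gamma^2\lesssim\theta\bar m^2$. Bernstein's inequality gives
$$|\Gamma|\lesssim\theta\bar m+\sqrt{\theta/N}+1/N\lesssim\min\{\bar m,\sqrt\theta\}.$$
Expanding the $p$-th power to first order, we obtain
$$|\mathbb E'\Lambda_\mu|\lesssim\theta\bar m^p,\qquad \mathbb E'\Lambda_\mu^2\lesssim\theta\bar m^{2p},\qquad |\Lambda_\mu|\lesssim\sqrt\theta .$$
The $\Lambda_\mu$ are conditionally independent. After truncation, Bernstein's inequality yields $|U_i'-\mathbb E'U_i'|\lesssim\sqrt\theta$.

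It remains to bound $\mathbb E'U_i'=\sum_\mu\xi_i^{\mu+2}\,\mathbb E'\Lambda_\mu$. For a deterministic $x$, the coefficient $\mathbb E'\Lambda_\mu$ depends only on $c$, the window, $\xi^\mu$ and $\xi^{\mu+1}$. Lemma A1 therefore applies, with a union bound over all $2^N$ states. It shows that $|\mathbb E'U_i'|\le C\sqrt{NV}$ whenever the squared coefficients sum to at most $V=\ell^C\theta^2$. We have just verified this condition for the chosen states. Hence $|\mathbb E'U_i'|\lesssim\theta\sqrt N$.

Together with (B6), these bounds prove (3) at both $x_s$ and $y_s$. Finally, Lemma A2(c) gives $|P(y_s)-P(x_s)|\le Cd(x_s,y_s)/N$. This vector is independent of $c_i$, so their inner product has modulus at most $C\ell\,d(x_s,y_s)/N$. This proves (4). ∎

## Appendix C: Proof of Proposition 3

### 1. Part (a)

Let $\mathsf P$ be the $k\times k$ matrix with rows $P(x_s)$. Its diagonal entries are at least $(3/4)^p$. By Lemma A2(c), the moduli of the other entries in each row sum to at most $(7/16+o(1))^{p/2}$.

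Strict diagonal dominance bounds the absolute row sums of $\mathsf P^{-1}$ by a constant. The absolute values of all its entries thus sum to at most $Ck$.

The $s$-th column of $\mathsf P^{-1}$ has inner product one with $P(x_s)$ and is orthogonal to the other rows. Hence $\chi_s$ is at most one plus the $\ell^1$ norm of that column, which proves (a).

### 2. A bound for all paths

Consider arbitrary states $x_1=\xi^1,x_2,\dots,x_k$ and $y_1,\dots,y_k$, with $d_s=d(x_s,y_s)$. Let $\mathcal E$ be the set of $(i,s)$, $s<k$, such that $|G_i(x_s)|>\eta$ and $(x_{s+1})_i\ne\operatorname{sgn}G_i(x_s)$.

**Lemma C1.** *Fix a rule that assigns bounded functions $\psi_{s,i}$ to the data $(\tilde\xi,x_1,\dots,x_s,y_s)$. Suppose $\mathbb Ee^{\psi_{s,i}(Z)}\le1+N^{-3}$ for every Gaussian variable $Z$, of any mean, with standard deviation at least $\sqrt{\alpha/C}/\chi_s$, where $C$ is as in Proposition 2(i). Then, outside an event of $Q$-mass $O(N^{-p-2})$, all choices of the states satisfy*
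$$\sum_{s,i}\psi_{s,i}(G_i(x_s))\le\#\{(i,s):|G_i(x_s)|\le\eta\}+C\ell\Big(1+|\mathcal E|+\sum_sd_s\Big). \tag{C1}$$

*Proof.* Fix $\mathcal E$ and the set $\mathcal Y$ of pairs $(i,s)$ where $y_s$ differs from $x_s$. Generate a random path from $\xi^1$ as follows. If $|G_i(x_s)|\le\eta$, choose $(x_{s+1})_i$ by a fair coin. Otherwise use $\operatorname{sgn}G_i(x_s)$, reversed when $(i,s)\in\mathcal E$.

Condition on $\tilde\xi$ and on all fields and coins before step $s$. The $c_i$ remain independent and Gaussian. Each has been observed only in the directions $P(x_1),\dots,P(x_{s-1})$. By Proposition 2(i), the $G_i(x_s)$ are therefore independent Gaussian variables with the standard deviation required in the lemma. It follows that $\exp\sum\psi_{s,i}(G_i(x_s))$ has mean at most $(1+N^{-3})^{Nk}\le2$.

Let $g$ denote the first term on the right of (C1). Given $(\tilde\xi,c)$, each path compatible with $\mathcal E$ is generated with probability at least $2^{-g}$. Hence the maximum of $\exp(\sum\psi-g)$ over these paths has $Q$-integral at most two.

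Apply Markov's inequality at level $N^{p+2+3|\mathcal E|+3|\mathcal Y|}$. Sum over $\mathcal E$ and $\mathcal Y$, using $\sum_{\mathcal E,\mathcal Y}N^{-3|\mathcal E|-3|\mathcal Y|}\le2$. ∎

We use the lemma in the following way. For a chain satisfying (3), $|\mathcal E|\le J+|X|$. Suppose that (3), (4), (C1) and properties of $\xi$ already established imply some inequality for the true fields.

Whenever $\xi$ admits a chain, and states $y_s$, violating that inequality, select them by a deterministic rule. Apply Proposition 2(ii) to the selected states. With conditional probability at least $1/2$, the event $\mathcal G$ occurs and (C1) fails. By Proposition 2(i), the probability of this is $O(N^{-p-2})$. Thus the inequality holds for all chains, except with probability $O(N^{-p-2})$.

### 3. Part (b)

For $w\ge N^{-\zeta}$, the claim follows from Proposition 1(c). For smaller $w$, it suffices to treat $O(\ell)$ dyadic values. Take $y_s=x_s$ and
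$$\psi_{s,i}(z)=\zeta\ell\,\mathbf 1\{|z|\le2w\}-\lambda_s\mathbf 1\{|z|\le\omega^3/2\},\qquad \lambda_s=\min\{\zeta\ell,\,N^{3\zeta/2}w\chi_s\}.$$
If $\lambda_s=\zeta\ell$, then $\psi_{s,i}\le0$, and the hypothesis of Lemma C1 holds.

Otherwise, let $Z$ be Gaussian with standard deviation $\sigma\ge\sqrt{\alpha/C}/\chi_s$. Start at the point of $[-2w,2w]$ where its density is largest, and move in the direction of the mean for a distance $\min\{\sigma,\omega^3/4\}$. Along the way, the density falls by at most a factor $e^{1/2}$. Therefore
$$\mathbb P(|Z|\le2w)\le\ell^2w\chi_s\,\mathbb P(|Z|\le\omega^3/2).$$
It follows that
$$\mathbb Ee^{\psi_{s,i}(Z)}\le1+N^\zeta\,\mathbb P(|Z|\le2w)-\frac{\lambda_s}{1+\lambda_s}\,\mathbb P(|Z|\le\omega^3/2)\le1.$$

Let $g_w$ count the pairs with $|G_i(x_s)|\le2w$. By (C1), (3) and Proposition 1(c),
$$(\zeta\ell-1)\,g_w\le8r\sum_s\lambda_s+C\ell\,(1+J+|X|).$$
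Part (a) gives $\sum_s\lambda_s\le CN^{3\zeta/2}wk$. Also $\sum_sn_s(w)\le g_w+|X|$ and $|X|\le krw$. These bounds prove (5).

### 4. Part (c)

Put
$$\rho_s=\ell^{-2}\sqrt{d_s/N},\qquad \lambda_s=N^{-\zeta}\sqrt{d_s/N},\qquad \tilde\Delta_{s,i}=\tilde h_i(y_s)-\tilde h_i(x_s).$$
Suppose that $d_s>0$, $\chi_s\le L$ and $|\tilde\Delta_{s,i}|\ge\rho_s/2$. In that case define the interval $T_{s,i}=-\operatorname{sgn}(\tilde\Delta_{s,i})\,[\rho_s/8,\rho_s/4]$ and set
$$\psi_{s,i}(z)=\lambda_s\mathbf 1\{|z|\le2w_0\}-\mathbf 1\{z\in T_{s,i}\}.$$
In all other cases, set $\psi_{s,i}=0$.

To check the hypothesis of Lemma C1, let $Z$ be Gaussian with standard deviation $\sigma\ge c\sqrt\alpha/L$. We have
$$\mathbb Ee^{\psi_{s,i}(Z)}\le1+2\lambda_s\,\mathbb P(|Z|\le2w_0)-\tfrac12\,\mathbb P(Z\in T_{s,i}).$$
If $|\mathbb EZ|>2w_0+\sigma\sqrt{8\ell}$, the first probability is at most $N^{-4}$, which suffices. Otherwise, the logarithm of the density varies on $[-2w_0,2w_0]$ by at most
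$$\frac{4w_0(4w_0+\sigma\sqrt{8\ell})}{\sigma^2}\le C\ell\Big(\frac{w_0^2}\gamma+\frac{w_0}{\sqrt\gamma}\Big)=o(\ell).$$
Then $\mathbb P(Z\in T_{s,i})\ge N^{-o(1)}\rho_s\,\mathbb P(|Z|\le2w_0)$, and the expectation is at most one.

Now take a chain and states $y_s$ as in part (c). When $d_s>0$, the assumed range of $d_s$ makes the errors in (3) and (4) $o(\rho_s)$. Outside $X$, this has two consequences.

First, each of the at least $r$ sites in Proposition 1(e) has $|\tilde\Delta_{s,i}|\ge\rho_s/2$ and $|G_i(x_s)|\le2w_0$.

Second, if $|\tilde\Delta_{s,i}|\ge\rho_s/2$ and $G_i(x_s)\in T_{s,i}$, then $h_i(x_s)$ and $h_i(y_s)$ have opposite signs.

Therefore
$$\sum_{s,i}\psi_{s,i}(G_i(x_s))\ge r\sum_s\lambda_s-\sum_sd(F(x_s),F(y_s))-2|X|.$$
The first term on the right of (C1) is at most $\sum_sn_s(2\eta)+|X|$. Bounding this by (5), and using $|X|\le kr\eta$, gives (6). ∎
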